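# An Order Barrier for Curvature Feedforward: Optimal Error Growth in Trail-Following Convoys on Nonuniform Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lateral errors accumulate in a convoy whose vehicles steer along one another's trails. On a uniform road, better curvature feedforward can make this accumulation slower than any given power of the convoy length. We show that a local change in tire stiffness ends this improvement at a definite point. The setting is the linear bicycle model with identical vehicles, constant speed, a road with a net turn, and fixed feedback whose steady cornering command depends on the stiffness. Without integral action, a common, strictly non-amplifying preview filter tolerates all sufficiently weak patches if and only if it reproduces the trail to order at most three. At higher orders, an arbitrarily short and weak patch makes the errors of predecessor following grow exponentially. We also determine, up to constants, the smallest worst-case error over all linear filters that pass the string gain test, even with unlimited preview and a different filter in each vehicle. For $N$ followers, leader weight $1-\alpha$, and stiffness changes of small peak and integral size $\epsilon$, the optimal peak error is of order $(\epsilon\min\{N,(1-\alpha)^{-1}\})^{1/3}$ once this quantity is large. With $p$ integrators, $3$ becomes $p+3$ in both results.

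## I. Introduction

A vehicle that follows the recorded trail of another can see the curvature of that trail before reaching it. With an accurate model, it can then copy the trail almost perfectly. Its load can be estimated while driving, but a patch of snow also changes its dynamics, and every vehicle meets that patch at the same place. This paper asks how much accuracy feedforward can deliver on such a road.

Limits on string stability for causal linear control were established by Seiler et al. [5] and by Middleton and Braslavsky [6]. Pates showed that different controllers in different vehicles can avoid some of them [7]. For lateral control, Somisetty and Darbha obtained bounded errors from leader information [2]. Li et al. introduced an arc-length formulation [3], and showed that a common additive perturbation accumulates under predecessor tracking [4].

The closest work is that of Kumar, Li and Darbha [1]. They reduced trail following to one transfer function $Q$. With weight $\alpha<1$ on the predecessor's trail, they bounded the $\mathcal L_2$ errors by a multiple of $1/(1-\alpha\|Q\|_\infty)$ when $\alpha\|Q\|_\infty<1$. For $\alpha=1$ they proved a power-law lower bound whose exponent depends on the controller. These lateral results either keep the stiffness constant along the road or treat its variation as an external input. They do not determine the best exponent that feedforward can achieve.

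We use three terms.

- A *patch* is a change of tire compliance on a bounded part of the road, unknown to the controllers.
- The *order* of a feedforward filter is the order of the zero of $1-Q$ at the origin.
- The *effective length* of a convoy with $N\ge1$ followers is $N_\alpha=\min\{N,(1-\alpha)^{-1}\}$.

Let the position feedback contain $p\ge0$ integrators; in [1], $p=0$. Under the assumptions of Section II, we prove the following.

1. *An order barrier.* Every order $m\ge p+2$ is achievable without amplification (Proposition 2). Suppose that the vehicles share a strictly non-amplifying filter with finite preview and exponentially fading memory. If $m\ge p+4$, an arbitrarily short and weak patch causes exponential growth for $\alpha$ near or equal to $1$ (Theorem 1). If $m\le p+3$, the peak errors are $O(N_\alpha^{1/m})$ for all sufficiently weak patches (Theorem 2).
2. *The optimal error.* Over all linear filters with $\alpha\|Q_i\|_\infty\le1$, the optimal worst-case peak error for patches of size $\epsilon$ is of order $(\epsilon N_\alpha)^{1/(p+3)}$, when $\epsilon$ is small and $\epsilon N_\alpha$ is large. The optimal $\mathcal L_2$ error is the $3/2$ power of this (Theorem 3).
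3. *Failure of surface-by-surface testing.* With one integrator, there is a design that is non-amplifying on each surface present on the road, and whose errors still grow exponentially with a small positive leader weight. The patch responsible has better grip than the rest of the road (Proposition 3).

The methods have antecedents in other fields. Theorem 1 adapts the Birman–Schwinger argument for weakly coupled bound states [9]; see [10], [11] for non-self-adjoint and higher-order operators. Theorem 2 uses a uniform resolvent bound in the manner of Kato [12]. Theorem 3 uses rescaled test functions, as in [13]. Localized modes that escape frozen-coefficient tests are familiar from difference schemes [14].

## II. Model and controller

### A. Bicycle model on a nonuniform surface

We use the loaded vehicle of [1]. Let $l$ be arc length along the desired path and $(\cdot)'=d/dl$. The lateral and heading errors are $e$ and $\tilde\psi$, the speed is $V$, and the steering angle is $\delta$. The axles are at distances $a$ and $b$ from the reference point, and $\ell=a+b$. The inertia matrix $\mathbf M=\left[\begin{smallmatrix}M_t&M_{12}\\M_{12}&I_t\end{smallmatrix}\right]$ is positive definite, and we assume $I_t>aM_{12}$. The road curvature $\kappa$ is Lipschitz with bounded support, and the net turn $\Omega=\int\kappa\,dl$ is nonzero.

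A *profile* is a bounded measurable real function $\mu$ with bounded support. At position $l$, the surface divides the cornering stiffnesses $C_f,C_r$ by $1+\mu(l)$, so $\mu>0$ means less grip. Let $\mathbf F=[F_f\ \ F_r]^T$ be the axle forces, and put

$$\boldsymbol\mu(l)=\operatorname{diag}\big(\mu(l+a),\mu(l-b)\big),\qquad \mathbf f=[f_f\ \ f_r]^T=\boldsymbol\mu\mathbf F .$$

The dynamics are

$$V^2\mathbf M\begin{bmatrix}e''+\kappa\\ \tilde\psi''+\kappa'\end{bmatrix}=\mathbf E\mathbf F,\qquad \mathbf E=\begin{bmatrix}1&1\\a&-b\end{bmatrix},\tag{1}$$

$$\begin{aligned}F_f+f_f&=C_f\big[\delta+\tilde\psi-e'-a(\tilde\psi'+\kappa)\big],\\ F_r+f_r&=C_r\big[\tilde\psi-e'+b(\tilde\psi'+\kappa)\big].\end{aligned}\tag{2}$$

For $\mu=0$ this is the model of [1], except that we keep the term $\kappa'$, which matters for filters of high order. With lengths in metres, the patches of size $\epsilon$ are

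$$\mathcal M_\epsilon=\{\mu:\ \|\mu\|_\infty\le\epsilon,\ \|\mu\|_1\le\epsilon\}.$$

Signals are defined on the whole line. Transfer functions act as Fourier multipliers at $s=j\nu$, with $\hat u(\nu)=\int ue^{-j\nu l}dl$. For a transfer function, $\|\cdot\|_\infty$ is the peak gain. Errors are measured in $\mathcal L_q$, with $q\in\{2,\infty\}$ throughout. The constants $c,C>0$ may depend on the vehicle, feedback, road and any fixed filter, but not on $N$, $\alpha$, $\epsilon$ or $\mu$.

### B. Controller and error propagation

The leader is vehicle $0$. As in [1], vehicle $i$ tracks a path with offset $r_i$ and curvature $u_i$, where

$$r_0=0,\qquad r_i=\alpha e_{i-1}+(1-\alpha)e_0\ \ (i\ge1),\qquad u_i=\kappa+r_i'',$$

and $0\le\alpha\le1$. It steers by

$$\delta_i=A(s)\big[K_i(s)u_i-k_y(s)(e_i-r_i)-k_h(s)(\tilde\psi_i-r_i')\big].\tag{3}$$

The actuator $A$ is a stable second-order lag with $A(0)=1$. The feedback terms are

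$$k_h=k_\psi+k_\omega Vs,\qquad k_y=k_0+k_1/s+\dots+k_p/s^p,$$

with $k_0=k_e$ and $k_p\ne0$. They are fixed and stabilize the vehicle when $\mu=0$, which forces $k_p>0$. A *filter* $K_i$ is any bounded multiplier that maps real signals to real signals, so its preview may be unlimited. In [1], $K_i$ is a gain times a moving average.

With the axle masses $m_f=(bM_t+M_{12})/\ell$ and $m_r=(aM_t-M_{12})/\ell$, the load and tire coefficient of [1] is

$$\theta_2=\frac{m_f}{C_f}-(1-k_\psi)\frac{m_r}{C_r}.$$

We assume $\theta_2\ne0$. It is positive for both gain sets of [1].

**Proposition 1 (Propagation).** *The closed loop satisfies*

$$e_i=Q_ir_i+\frac{Q_i-1}{s^2}\kappa-\mathbf B\mathbf f_i,\qquad Q_i=1+s^2T(K_i-K^\star),\tag{4}$$

$$\mathbf F_i=\mathbf c\,(\kappa+e_i'')+\mathbf D\mathbf f_i.\tag{5}$$

*The scalars $T,K^\star$, the row $\mathbf B$, the column $\mathbf c$ and the matrix $\mathbf D$ are real rational functions with poles in the open left half-plane. They do not depend on the filters or on $\mu$. The functions $\mathbf c$, $\mathbf D$, $s^2\mathbf B$, $s^4T$ and $K^\star/s^2$ are proper. Moreover, $T=s^p/k_p+O(s^{p+1})$ and $\mathbf B=s^p\boldsymbol\beta(s)$, where $\boldsymbol\beta$ is analytic at $0$ and*

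$$h:=\boldsymbol\beta(0)\mathbf c(0)=\theta_2V^2/k_p\ne0 .$$

*Proof.* Drop the index $i$. The polynomial $N_e=V^2(I_t-aM_{12})s^2+b\ell C_rs+\ell C_r$ is Hurwitz. Solving (1) for $F_r$ and substituting in the rear equation of (2) gives

$$\tilde\psi-e'=\chi\,(\kappa+e'')+\frac{\ell f_r}{N_e},\qquad \chi=\frac{V^2\ell m_r-b\ell C_r-V^2(I_t-aM_{12})s}{N_e}.$$

Then (1) becomes (5), with

$$\mathbf c=V^2\mathbf E^{-1}\mathbf M\begin{bmatrix}1\\ s+s^2\chi\end{bmatrix},\qquad \mathbf D=V^2\mathbf E^{-1}\mathbf M\begin{bmatrix}0&0\\0&\ell s^2/N_e\end{bmatrix}.$$

The front equation reads $\delta=(F_f+f_f)/C_f+a(\kappa+e'')-(1-as)(\tilde\psi-e')$. Equating it with (3) yields

$$(k_y+k_hs)(e-r)+K^\star(\kappa+e'')+\mathbf g\mathbf f=Ku,$$

where

$$K^\star=\frac1A\Big[\frac{c_1}{C_f}+a-(1-as)\chi\Big]+k_h\chi,$$

$$\mathbf g=\Big[\frac1{AC_f},\ \ \frac1A\Big(\frac{D_{12}}{C_f}-\frac{(1-as)\ell}{N_e}\Big)+\frac{k_h\ell}{N_e}\Big].$$

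This is (4) with $1/T=k_y+k_hs+s^2K^\star$ and $\mathbf B=T\mathbf g$. The function $T$ is the closed-loop response to an added steering command, so it is stable. At infinity, the bracket in $K^\star$ tends to $V^2\det\mathbf M/[C_f(I_t-aM_{12})]\neq0$, which gives the degree statements. Finally, $\mathbf c(0)=V^2[m_f\ \ m_r]^T$ and $\mathbf g(0)=[1/C_f,\ -(1-k_\psi)/C_r]$. ∎

We also have $Q_i=T(k_y+k_hs+K_is^2)$, so $s^2Q_i$ is bounded. By (4), $\kappa+e_i''=Q_iu_i-s^2\mathbf B\mathbf f_i$. Substituting in (5) gives

$$\mathbf f_i=\Delta\,\mathbf c\,Q_iu_i,\qquad \Delta=(I-\boldsymbol\mu\mathbf D_0)^{-1}\boldsymbol\mu,\qquad \mathbf D_0=\mathbf D-s^2\mathbf c\mathbf B.\tag{6}$$

We always take $\|\mu\|_\infty\le1/2$ and $\|\mu\|_\infty\|\mathbf D_0\|_\infty\le1/2$. By the small-gain theorem, each vehicle is then stable, and $e_i,e_i''\in\mathcal L_2$. Since $\Delta-\boldsymbol\mu=\boldsymbol\mu\mathbf D_0(I-\boldsymbol\mu\mathbf D_0)^{-1}\boldsymbol\mu$, the Cauchy–Schwarz inequality gives

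$$\|\Delta-\boldsymbol\mu\|_{\mathcal L_\infty\to\mathcal L_1}\le C\|\mu\|_2^2,\qquad \|\Delta\|_{\mathcal L_\infty\to\mathcal L_1}\le C\|\mu\|_1.\tag{7}$$

### C. Filters of any order

We call a filter *regular*, with preview $L_p$, if it has two properties.

- It is a constant plus convolution with a kernel that vanishes for $l<-L_p$ and is bounded by a decaying exponential.
- It is strictly non-amplifying: $|Q(j\nu)|<1$ for $\nu\ne0$.

For such a filter, $s^2Q$ acts as convolution with a finite measure, and $Q$ is analytic at $0$. Its order $m\ge p+2$ is defined by

$$1-Q(s)=\gamma s^m+O(s^{m+1}),\qquad \gamma\ne0.$$

**Proposition 2 (Any order is achievable).** *For each $m\ge p+2$ and $L_p>0$, there is a smooth compactly supported kernel whose transform $Q^\circ$ has the following property. For every $0<L\le1$, a regular filter of order $m$ and preview $L_p$ gives $Q(s)=Q^\circ(Ls)$. If $m$ is odd, $\gamma$ can have either sign.*

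*Proof.* We use filter sharpening [15]. Let $\Phi$ be the square of the transform of a smooth, even, compactly supported probability density. Then $U=1-\Phi$ has a double zero at $0$, and $0<U(j\nu)\le1$ for $\nu\ne0$. With $n=\lceil m/2\rceil$, set

$$Q^\circ=1-U^n+\tau s\Phi U^{n-1}.$$

Take $\tau=0$ for even $m$. For odd $m$, we have $n\ge2$, and we take any $\tau\ne0$ with $\tau^2\sup_\nu\nu^2\Phi^2<1$. The order is $m$, and for $\nu\ne0$,

$$|Q^\circ|^2=(1-U^n)^2+\tau^2\nu^2\Phi^2U^{2n-2}\le1-(1-\tau^2\nu^2\Phi^2)U^n<1 .$$

The kernel is smooth, and it is supported in $[-L_p,L_p]$ if the density is narrow enough.

For $Q=Q^\circ(Ls)$, take $K=(Q/T-k_y-k_hs)/s^2$. This is a constant plus the Laplace transform of a locally bounded kernel on $[-L_p,\infty)$. For $l>L_p$, that kernel consists of decaying terms from the roots of $N_e$ and a polynomial from a possible pole at $0$. But $K=K^\star-(1-Q)/(s^2T)$ has no pole at $0$, because $m\ge p+2$. The polynomial therefore vanishes. ∎

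Let $e_i^0$ denote the errors on the uniform road $\mu=0$. With a common regular filter and $\alpha=1$, (4) gives $e_N^0=(Q^{N+1}-1)\kappa/s^2$. Hence

$$|\hat e_N^0(\nu)|\le C\nu^{-2}\min\{(N+1)|1-Q|,\,1\},\tag{8}$$

and integration gives $\|e_N^0\|_q=O(N^{(1+1/q)/m})$. For $q=2$, this matches the exponent $3/(2m)$ obtained from [1, Thm. 2]. Since $m$ is arbitrary, no positive exponent is unavoidable on a uniform road.

## III. The order barrier

In this section, all vehicles use the same regular filter.

### A. Feedback through the patch

The map from $r_i$ to $e_i$ is affine and the same for all $i$. If $\mathcal Q$ is its linear part, then $e_i-e_{i-1}=\alpha^{i-1}\mathcal Q^ie_0$. Marking the weight by a superscript, we obtain

$$e_i^{(\alpha)}-e_{i-1}^{(\alpha)}=\alpha^{i-1}\big(e_i^{(1)}-e_{i-1}^{(1)}\big),\qquad i\ge1.\tag{9}$$

It thus suffices to study $\alpha=1$. In that case $u_0=\kappa$ and $u_{i+1}=Qu_i-s^2\mathbf B\mathbf f_i$. The series $\mathbf f(z)=\sum_{i\ge0}z^{-i-1}\mathbf f_i$ converges in $\mathcal L_1\cap\mathcal L_2$ for large $|z|$. The corresponding series for $u_i$ equals $(\kappa-s^2\mathbf B\mathbf f(z))/(z-Q)$. By (6),

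$$(I+\Delta\mathbf G_z)\,\mathbf f(z)=\Delta\mathbf v_z,\qquad \mathbf G_z=\frac{s^{p+2}Q\,\mathbf c\boldsymbol\beta}{z-Q},\qquad \mathbf v_z=\frac{Q\,\mathbf c}{z-Q}\kappa .\tag{10}$$

Both $\mathbf G_z:\mathcal L_1\to\mathcal L_\infty$ and $\mathbf v_z\in\mathcal L_\infty$ are analytic in $|z|>1$.

Equation (10) describes a feedback loop. A force lost on the patch bends the trail, and later vehicles need a force on the same patch to follow that bend. The next lemma estimates the gain of this loop.

**Lemma 1 (Loop kernel).** *Let $0\le n\le m-1$. Let $H$ be analytic at $0$, with $s^nH$ integrable on the imaginary axis, and put*

$$\mathcal I(z,x)=\frac1{2\pi j}\int_{-j\infty}^{j\infty}\frac{s^nH(s)e^{sx}}{z-Q(s)}\,ds .$$

*(a) For all real $x$ and $|z|>1$, $\ |\mathcal I(z,x)|\le C|z-1|^{(n+1)/m-1}$.*

*(b) Let $z=1+t^m$ with $t\downarrow0$. There is a constant $H_1$ such that, uniformly for bounded $x$,*

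$$\mathcal I=t^{n+1-m}\big[\sigma_{n+1}H(0)+t\,\sigma_{n+2}\big(H_1+xH(0)\big)+O(t^2)\big]+O(1).$$

*The numbers $\sigma_i$ are real, and for $1\le i\le m-1$,*

$$\sigma_i=(-1)^{i+1}|\gamma|^{-i/m}\frac{\sin(\pi id/m)}{m\sin(\pi i/m)},\tag{11}$$

*where $d$ is the number of roots of $\gamma\omega^m=-1$ with negative real part. In this range, $\sigma_i=0$ exactly when $m$ and $i$ are both even.*

*Proof.* (a) The closure of the range of $Q$ on the axis meets the unit circle only at $1$. We therefore need only consider $z$ near $1$.

Choose a small disc $|s|\le\varrho$ on which $H$ and $Q$ are analytic, $|1-Q|\asymp|s|^m$ and $|dQ/ds|\asymp|s|^{m-1}$. For $z$ near $1$, $|z-Q|$ is bounded below on its boundary and on the axis outside it. By Rouché's theorem, $z-Q$ has $m$ zeros in the disc. They are simple, lie off the axis, and have modulus comparable to $|z-1|^{1/m}$.

Close the segment $[-j\varrho,j\varrho]$ by the left half-circle if $x\ge0$, and by the right half-circle if $x<0$. Then $|e^{sx}|\le1$ in the enclosed region. The half-circle and the rest of the axis contribute $O(1)$. Each residue is $O(|z-1|^{(n+1-m)/m})$.

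(b) For bounded $x$ we may always close to the left. Let $s=S(\zeta)=\zeta+O(\zeta^2)$ be the real analytic change of variable for which $1-Q=\gamma\zeta^m$. The poles are at $\zeta=t\omega$, with $\gamma\omega^m=-1$. No such $\omega$ is imaginary, since $Q(t\omega)=1+t^m+o(t^m)$ would contradict $|Q|\le1$. For small $t$, the enclosed poles are therefore those with $\operatorname{Re}\omega<0$.

The residue at such a pole is $-\zeta Y(\zeta)/(mt^m)$, where

$$Y=S^nH(S)e^{Sx}\frac{dS}{d\zeta}=\zeta^n\big[H(0)+(H_1+xH(0))\zeta+O(\zeta^2)\big].$$

Summing proves the expansion, with $\sigma_i=-m^{-1}\sum_{\operatorname{Re}\omega<0}\omega^i$. These $d$ roots are consecutive and symmetric about the negative real axis, which gives (11). If $m$ is even, then $d=m/2$. If $m$ is odd, then $d=(m\pm1)/2$ is coprime to $m$. The last claim follows. ∎

### B. Orders above $p+3$

**Theorem 1 (One patch causes exponential growth).** *Let the common regular filter have order $m\ge p+4$. Every open interval supports a profile $\mu_0$ with the following property. For each sufficiently small $\epsilon>0$, there is $z_*>1$ such that, on the surface $\mu=\epsilon\mu_0$,*

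$$\limsup_{N\to\infty}\|e_N\|_q^{1/N}\ge\alpha z_*>1\qquad\text{for }1/z_*<\alpha\le1 .$$

*If $p=0$ and $\theta_2>0$, every profile with $\int\mu_0>0$ has this property, and as $\epsilon\to0$,*

$$z_*-1\sim\Big(\frac{|\sigma_3|\,\theta_2V^2}{k_e}\int\mu\,dl\Big)^{m/(m-3)} .$$

*Proof.* Write $\mathbf c_0=\mathbf c(0)$, $\boldsymbol\beta_0=\boldsymbol\beta(0)$ and $\mathbf w=\boldsymbol\mu_0\mathbf c_0$. We work in $\mathcal L_1(J)$, where $J$ is a bounded interval containing the support of $\boldsymbol\mu_0$. Let $z=1+t^m$. We first show that, as $\epsilon,t\to0$,

$$-\Delta\mathbf G_z=\epsilon t^{-\rho}\big(\mathcal K+o(1)\big)\tag{12}$$

in operator norm. Here $\rho\ge1$, and $\mathcal K$ is a real operator of finite rank with an algebraically simple eigenvalue $\Lambda>0$ and eigenvector $\mathbf w$. By (7), $\Delta=\epsilon\boldsymbol\mu_0+O(\epsilon^2)$. We apply Lemma 1(b) with $n=p+2$ and $H=Q\mathbf c\boldsymbol\beta$.

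*Case 1: $m$ is odd or $p$ is even.* Then $\sigma_{p+3}\ne0$, and (12) holds with $\rho=m-p-3$ and

$$\mathcal K\mathbf f=-\sigma_{p+3}\,\mathbf w\int\boldsymbol\beta_0\mathbf f,\qquad \Lambda=-\sigma_{p+3}\,h\int\mu_0.\tag{13}$$

Choose the sign of $\int\mu_0$ so that $\Lambda>0$. If $p=0$, then $d/m\in[2/5,3/5]$, so (11) gives $\sigma_3<0$. For $\theta_2>0$ the required sign is therefore positive.

*Case 2: $m$ is even and $p$ is odd.* Then $m\ge p+5$, $\sigma_{p+3}=0$ and $\sigma_{p+4}\ne0$. Now (12) holds with $\rho=m-p-4$ and

$$(\mathcal K\mathbf f)(l)=-\sigma_{p+4}\,\boldsymbol\mu_0(l)\int\big[H_1+(l-x)\mathbf c_0\boldsymbol\beta_0\big]\mathbf f(x)\,dx .$$

Choose $\mu_0$ with $\int\mu_0=0$ and $\Lambda:=\sigma_{p+4}h\int l\mu_0\,dl>0$. The subspace $\{\int\mathbf f=0\}$ contains $\mathbf w$ and is mapped into its span, with $\mathcal K\mathbf w=\Lambda\mathbf w$. On the two-dimensional quotient, $\mathcal K$ acts as $-(\Lambda/h)\mathbf c_0\boldsymbol\beta_0$, whose eigenvalues are $0$ and $-\Lambda$. Hence $\Lambda$ is simple.

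*The unstable mode.* Set $t^\rho=\epsilon\Lambda/\xi$, with $\xi\in[1/2,2]$. By (12), $-\Delta\mathbf G_z\to\xi\mathcal K/\Lambda$ uniformly in $\xi$ as $\epsilon\to0$. For small $\epsilon$, the operator $-\Delta\mathbf G_z$ therefore has a simple eigenvalue $\xi+o(1)$ that is continuous in $\xi$. This eigenvalue is real because the operator is real. It equals $1$ at some $\xi=1+o(1)$, that is, at

$$z_*=1+(1+o(1))(\epsilon\Lambda)^{m/\rho}.$$

Its Riesz projection $\Pi$ satisfies $\Pi(I+\Delta\mathbf G_{z_*})=0$. It also converges in norm to the Riesz projection of $\mathcal K$ at $\Lambda$, which fixes $\mathbf w$.

*The road excites the mode.* Lemma 1(b) with $n=0$ gives

$$\Delta\mathbf v_{z_*}=\epsilon\,t^{1-m}\sigma_1\Omega\,\big(\mathbf w+o(1)\big).$$

Since $\sigma_1\Omega\ne0$, we have $\Pi\Delta\mathbf v_{z_*}\ne0$ for small $\epsilon$. Thus (10) has no solution at $z_*$. If $\limsup\|\mathbf f_i\|_1^{1/i}<z_*$, the series $\mathbf f(z)$ would provide one by analytic continuation. Hence $\limsup\|\mathbf f_i\|_1^{1/i}\ge z_*$.

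By (6), $\mathbf f_i=\Delta\mathbf cQ\kappa+\Delta\mathbf c\,s^2Qe_{i-1}$. Here $\mathbf c\,s^2Q$ is convolution with a finite measure, and $\Delta$ maps $\mathcal L_q$ boundedly into $\mathcal L_1$. So $\limsup\|e_i\|_q^{1/i}\ge z_*$ when $\alpha=1$. As $z_*>1$, the differences $e_i-e_{i-1}$ satisfy the same bound, and (9) gives the result for $\alpha<1$. ∎

### C. Orders up to $p+3$

**Theorem 2 (Robust error bounds).**

*(a) Let the common regular filter have order $m\le p+3$. There is $\epsilon_0>0$ such that, for all $\mu\in\mathcal M_{\epsilon_0}$, $N\ge1$ and $\alpha\in[0,1]$,*

$$\max_{i\le N}\|e_i\|_q\le CN_\alpha^{(1+1/q)/m}.$$

*(b) Fix $L_p>0$. There is $\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$, one regular filter of order $p+3$ and preview $L_p$ achieves*

$$\max_{i\le N}\|e_i\|_q\le C(\epsilon N_\alpha)^{(1+1/q)/(p+3)}$$

*for all $\mu\in\mathcal M_\epsilon$, $N\ge1$ and $\alpha\in[0,1]$.*

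*Proof.* In (a), put $L=1$. In (b), put $m=p+3$ and $L=(\epsilon/\epsilon_0)^{1/m}$, and take $Q=Q^\circ(Ls)$ from Proposition 2. In both cases $\|\mu\|_1\le\epsilon_0L^m$. With constants independent of $L$,

$$\|\mathbf G_z\|_{\mathcal L_1\to\mathcal L_\infty}\le CL^{-m},\qquad \|\mathbf v_z\|_\infty\le CL^{-1}|z-1|^{1/m-1},$$

and $|1-Q(j\nu)|\asymp\min\{L|\nu|,1\}^m$. In (a), the two norm bounds are Lemma 1(a) with $n=m-1$ and $n=0$. In (b), apply that lemma to $Q^\circ$ with $H=Q^\circ$ and rescale by $L$. Then convolve with the integrable kernel of $\mathbf c\boldsymbol\beta$, or with $\mathbf c\kappa\in\mathcal L_1$.

Let $\alpha=1$. By (7), a small $\epsilon_0$ gives $\|\Delta\mathbf G_z\|\le1/2$ on $|z|>1$. The solution of (10) is then analytic on that whole region. The series $\mathbf f(z)$ converges there, and

$$\|\mathbf f(z)\|_1\le CL^{m-1}|z-1|^{1/m-1}.$$

Let $\bar N=N+1$, and let $\Gamma$ be the circle $|z|=1+1/\bar N$. At each frequency, (4) and Cauchy's formula give

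$$\hat e_N-\hat e_N^0=-\mathbf B\sum_{i=0}^NQ^{N-i}\hat{\mathbf f}_i=-\frac{\mathbf B}{2\pi j}\oint_\Gamma\frac{z^{\bar N}\,\hat{\mathbf f}(z)}{z-Q}\,dz.\tag{14}$$

On $\Gamma$ we have $|z|^{\bar N}<3$. With $\lambda=|1-Q|+1/\bar N$, we claim that

$$\oint_\Gamma\frac{|z-1|^{1/m-1}}{|z-Q|}\,|dz|\le C\lambda^{1/m-1}\log(2+\bar N\lambda).\tag{15}$$

Where $|z-Q|\le\lambda/4$, the distance $|z-1|$ is at least $1/\bar N$ and at least $|1-Q|-\lambda/4$, hence at least $3\lambda/8$. The integral of $1/|z-Q|$ over this arc is at most $C\log(2+\bar N\lambda)$, because $|z-Q|\ge1/\bar N$. Elsewhere, $9|z-Q|\ge\lambda+|z-1|$, and the contribution is at most $C\int_0^\infty x^{1/m-1}(\lambda+x)^{-1}dx\le C\lambda^{1/m-1}$. This proves (15).

Put $R=L\bar N^{1/m}$, so that $\bar N\lambda\le C(1+R|\nu|)^m$. There are two frequency ranges.

- If $L|\nu|\le1$, then $\lambda\asymp L^m(|\nu|+1/R)^m$ and $|\mathbf B|\le C|\nu|^p$. So (14) is at most $C(|\nu|+1/R)^{p+1-m}\log(2+R|\nu|)$ in modulus. The exponent is $-2$ when $m=p+3$. When $m=p+2$, we may lower it to $-2$, since $L=1$ and $|\nu|+1/R\le2$.
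- If $L|\nu|>1$, then $\lambda\asymp1$, $|\mathbf B|\le C\nu^{-2}$ and $|\nu|\ge1/R$.

By (8), we also have $|\hat e_N^0|\le C(|\nu|+1/R)^{-2}$. Therefore, at all frequencies,

$$|\hat e_N(\nu)|\le CR^2\,\frac{\log(2+R|\nu|)}{(1+R|\nu|)^2}.$$

Fourier inversion and Parseval's theorem give $\|e_N\|_q\le CR^{1+1/q}$ for all $N\ge0$.

For general $\alpha$ and $N\ge1$, summing (9) yields

$$e_N^{(\alpha)}=(1-\alpha)\sum_{i=1}^{N-1}\alpha^{i-1}e_i^{(1)}+\alpha^{N-1}e_N^{(1)} .$$

This is a convex combination whose mean index is $\sum_{i=1}^N\alpha^{i-1}\le N_\alpha$. Since $(1+1/q)/m<1$, Jensen's inequality proves both statements. ∎

*Remark 1.* Feedback alone guarantees order $p+2$ on any uniform surface on which it is stabilizing, as the internal model principle suggests [8]. With a perfect model, feedforward can add any number of orders. Theorems 1 and 2 show that exactly one of these survives a local error in the model.

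## IV. A lower bound for all filters

Theorem 1 leaves several ways in which the barrier might be avoided. The filters could differ between vehicles, be tuned to $N$ and to the road, or use the entire trail and have no integer order. The next result covers all of these. It requires only the non-strict form of the gain condition of [1]. Define

$$\mathcal E_q(N,\alpha,\epsilon)=\inf_{\substack{K_0,\dots,K_N\\ \alpha\|Q_i\|_\infty\le1}}\ \sup_{\mu\in\mathcal M_\epsilon}\ \max_{i\le N}\|e_i\|_q .$$

**Theorem 3 (Optimal error).** *There are $\epsilon_0,C_0>0$ such that, whenever $\epsilon\le\epsilon_0$ and $\epsilon N_\alpha\ge C_0$,*

$$c\,(\epsilon N_\alpha)^{\frac{1+1/q}{p+3}}\le\mathcal E_q(N,\alpha,\epsilon)\le C\,(\epsilon N_\alpha)^{\frac{1+1/q}{p+3}}.$$

*The lower bound needs only two surfaces: the uniform one, and one smooth patch $\mu\ge0$ that depends on $N,\alpha,\epsilon$ but not on the filters.*

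The idea is that a convoy that is accurate on the uniform road must pass long wavelengths unchanged. It then also passes on the displacement that each vehicle suffers on the patch.

*Proof.* The upper bound is Theorem 2(b). For the lower bound, let $\eta\in(0,1/2)$ be a small constant to be chosen, and put

$$M=\lfloor\eta N_\alpha\rfloor,\qquad R=(\epsilon M)^{1/(p+3)},\qquad \mu(l)=\frac\epsilon R\,\phi(l/R).$$

Here $\phi$ is a fixed smooth function supported in $[-1/2,1/2]$, with $0\le\phi\le1$ and $\phi(0)=1$. For large $C_0$, we have $M\ge R\ge1/\eta$ and $\mu\in\mathcal M_\epsilon$. Also $M(1-\alpha)\le\eta$, so $|Q_i|\le1/\alpha\le1+2\eta\le2$.

Suppose that, on this surface and on the uniform one,

$$\|e_i\|_q,\ \|e_i^0\|_q\le\eta R^{1+1/q}\qquad\text{for all }i\le M.\tag{16}$$

It suffices to derive a contradiction. The implied constants below are independent of $\eta$ and of the filters.

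Fix a real, even Schwartz function $g$ with $g(0)=1$ whose transform is nonnegative and supported in $[-1,1]$. Let $\langle\cdot\rangle$ denote the average against the probability density $R\hat g(R\nu)/2\pi$. Let $q'$ be the exponent conjugate to $q$.

*Step 1: long wavelengths pass unchanged.* On the uniform road, $\kappa+(e_i^0)''=P_i\kappa$, where

$$P_0=Q_0,\qquad P_i=\alpha Q_iP_{i-1}+(1-\alpha)Q_iP_0 .$$

Put $S_i=\prod_{n=i+1}^M(\alpha Q_n)$, so that $|S_i|\le1$. The last term of the recursion has modulus at most $4(1-\alpha)$. Hence, for $i\le M$,

$$|P_i|\le1+6\eta,\qquad |P_M-S_iP_i|\le4\eta .$$

Integration by parts, Hölder's inequality and (16) give

$$\big\langle(P_i-1)\hat\kappa\big\rangle=R^{-2}\int e_i^0(l)\,g''(l/R)\,dl=O(\eta).$$

On $|\nu|\le1/R$ we have $\hat\kappa=\Omega+O(\eta)$, so $\langle P_i-1\rangle=O(\eta)$. The identity $|1-P_i|^2=2(1-\operatorname{Re}P_i)+|P_i|^2-1$ then gives $\langle|1-P_i|^2\rangle\le C\eta$. Since $|1-S_i|\le|1-P_M|+4\eta+|1-P_i|$,

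$$\langle|1-S_i|\rangle\le C\sqrt\eta.\tag{17}$$

*Step 2: every vehicle loses nearly the same force on the patch.* We show that

$$\hat{\mathbf f}_i(\nu)=\frac\epsilon R\big(\Omega\,\mathbf c(0)+O(\eta)\big)\qquad\text{for }|\nu|\le1/R,\ i\le M.\tag{18}$$

Assumption (16) does not control $e_i''$, so we argue by duality. Let $\mathbf x$ be a coordinate vector, and let $\mathbf D^{\mathsf t}$ be the transpose of $\mathbf D$ for the bilinear integral pairing. Consider the equation

$$\boldsymbol\xi=\boldsymbol\mu\big(\mathbf xe^{-j\nu l}+\mathbf D^{\mathsf t}\boldsymbol\xi\big)$$

in the space of $C^2$ functions with norm $\sum_{n=0}^2R^n\|\boldsymbol\xi^{(n)}\|_\infty$. The function $e^{-j\nu l}$ has norm at most $3$. The operator $\mathbf D^{\mathsf t}$ has norm $O(1)$, being convolution with a finite measure. Multiplication by $\boldsymbol\mu$ has norm $O(\epsilon/R)$.

For small $\epsilon_0$, the Neumann series therefore gives a solution of norm $O(\epsilon/R)$. It is supported in an interval of length $O(R)$, and

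$$\boldsymbol\xi(0)=\frac\epsilon R\big(\mathbf x+O(1/R)\big),\qquad \|\boldsymbol\xi'\|_\infty\le\frac{C\epsilon}{R^2},\qquad \|\boldsymbol\xi''\|_{q'}\le C\epsilon R^{-3+1/q'}.$$

By (5), $\mathbf F_i-\mathbf D\boldsymbol\mu\mathbf F_i=\mathbf c(\kappa+e_i'')$. Pairing this with $\boldsymbol\xi$ gives

$$\mathbf x^T\hat{\mathbf f}_i(\nu)=\int\boldsymbol\xi^T(\mathbf c\kappa)\,dl+\int(\boldsymbol\xi'')^T(\mathbf ce_i)\,dl .$$

The signal $\mathbf c\kappa$ decays exponentially and has integral $\Omega\mathbf c(0)$. The first term is thus $\Omega\,\boldsymbol\xi(0)^T\mathbf c(0)+O(\epsilon/R^2)$. The second is $O(\epsilon\eta/R)$ by (16). This proves (18).

*Step 3: the losses add up.* By (4),

$$e_M-e_M^0=-\sum_{i=1}^MS_i\mathbf B\mathbf f_i-\tilde S_0\mathbf B\mathbf f_0,\qquad \tilde S_0=S_0+(1-\alpha)\sum_{i=1}^MS_iQ_i,$$

and $|\tilde S_0|\le2$. By (18), $\mathbf B\hat{\mathbf f}_i=(j\nu)^p(\epsilon/R)(h\Omega+O(\eta))$ on $|\nu|\le1/R$. Using (17) and $1/M\le\eta$, we obtain

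$$\int(e_M-e_M^0)\,g^{(p)}(l/R)\,dl=-\frac{\epsilon M}{R^{p+1}}\Big(h\Omega\,\big\langle(R\nu)^{2p}\big\rangle+O(\sqrt\eta)\Big).$$

Here $\epsilon M/R^{p+1}=R^2$, and $\langle(R\nu)^{2p}\rangle$ is a positive number that depends only on $g$ and $p$. By (16), the left side is $O(\eta R^2)$. Since $h\Omega\ne0$, this is a contradiction for small $\eta$. ∎

## V. Examples

*The moving-average design.* For $p=0$, Theorem 3 gives the optimal orders $(\epsilon N_\alpha)^{1/3}$ for the peak error and $(\epsilon N_\alpha)^{1/2}$ in $\mathcal L_2$. For long convoys in the present setting, the best $\mathcal L_2$ dependence on the leader weight is thus $(1-\alpha)^{-1/2}$. The bound of [1, Thm. 1], which allows arbitrary additive errors, scales as $(1-\alpha)^{-1}$ when $\|Q\|_\infty=1$.

Consider the unladen vehicle of [1] at $25$ m/s, with gains $(k_e,k_\psi,k_\omega)=(0.03,0.5,0.02)$. Proposition 1 gives $K^\star\approx3.01+5.6s+O(s^2)$. The exact feedforward gain with a $20$ m window gives $K\approx3.01+30.1s+O(s^2)$, so the order is exactly three.

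The inequality $|Q|\le1$ for these gains is checked numerically in [1], and we have not proved its strict form. If it holds strictly for $\nu\ne0$, Theorem 2(a) shows that this design already has the optimal exponent. Any regular filter of higher order is subject to Theorem 1.

*A patch of better grip.* A natural way to certify a design for a mixed road is to check $\alpha\|Q\|_\infty<1$ on each surface separately. The next result shows that this test is not sufficient.

**Proposition 3 (Surface-by-surface testing fails).** *Let $(k_e,k_\psi,k_\omega)$ be stabilizing with $p=0$, and let $\theta_2>0$. There are an integral gain $k_1>0$ and a regular filter with the following property. For each profile $\mu_0\le0$ with $\int\mu_0<0$, and each sufficiently small $\epsilon>0$:*

*(a) on every uniform surface with constant $\mu\in[-\epsilon\|\mu_0\|_\infty,0]$, the peak gain from $r_i$ to $e_i$ is $1$;*

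*(b) on the surface $\epsilon\mu_0$, $\limsup_N\|e_N\|_q^{1/N}>1$ for all $\alpha\le1$ sufficiently close to $1$.*

*Proof.* Without the integrator, $T$ is stable and $T(0)=1/k_e>0$. A small $k_1>0$ therefore preserves stability. With it, $T=s/(k_1+k_es+O(s^2))$.

For constant $\mu$, (4) and (5) give the transfer function $Q/(1+\mu Z)$, where $Z=s^2T\mathbf g(I-\mu\mathbf D)^{-1}\mathbf c$. Write $\mathbf g\mathbf c=\theta_2V^2+g_1s+O(s^2)$, where $g_1$ does not depend on $k_1$. Since $\mathbf D=O(s^2)$,

$$Z=hs^3+h_1s^4+O(s^5),\qquad h_1=\frac{g_1}{k_1}-\frac{\theta_2V^2k_e}{k_1^2},$$

uniformly for small $\mu$. Fix $k_1$ so small that $h_1<0$. By Proposition 2, choose a regular filter of order $5$ with $\gamma<0$.

(a) On a fixed neighbourhood of $\nu=0$, $\operatorname{Re}Z(j\nu)\le0$, so $|1+\mu Z|\ge1$ for small $\mu\le0$. Outside that neighbourhood, $|Q|$ is bounded away from $1$ and $Z$ is bounded. The gain is therefore at most $1$ for small $\mu\le0$, with equality at $\nu=0$.

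(b) Here $p=1$, $m=5$ and $d=2$, so (11) gives $\sigma_4>0$. Since $h>0$ and $\int\mu_0<0$, (13) gives $\Lambda>0$. Case 1 of the proof of Theorem 1 applies. ∎

## VI. Conclusions

On a road whose grip varies locally, regular feedforward can robustly add one order of accuracy to what the feedback provides, and no more. Beyond that order, a single weak patch closes an unstable loop through successive vehicles. Filters that vary between vehicles or use unlimited preview do not improve the resulting exponent, as long as they pass the string gain test. Without integral action, the optimal peak error grows as the cube root of the effective convoy length.

The results are asymptotic and concern the linear model, without sensor noise, additive disturbances or steering limits. For weak patches, the rate $z_*$ in Theorem 1 is close to one. The patch in Theorem 3 becomes longer and fainter as $N_\alpha$ grows, and we do not know whether patches of fixed length force the same bound on filters that differ between vehicles. Nonlinear controllers, including those that estimate the surface as a function of position, also remain open.

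## References

[1] N. Kumar, S. Li, and S. Darbha, "Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty," arXiv:2611.20320, 2026.

[2] N. Somisetty and S. Darbha, "Lateral string stability in autonomous & connected vehicle platoons," arXiv:2411.07540, 2024.

[3] S. Li, S. Darbha, and Y. Zhou, "Lateral string stability for vehicle platoons: Formulation, definition, and analysis," arXiv:2605.01731, 2026.

[4] S. Li, S. Darbha, and Y. Zhou, "Robust lateral string stability and error attenuation for heterogeneous vehicle platoons," arXiv:2611.30307, 2026.

[5] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, 2010.

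[7] R. Pates, "Exploiting heterogeneity in the decentralised control of platoons," arXiv:2406.07271, 2024.

[8] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[9] B. Simon, "The bound state of weakly coupled Schrödinger operators in one and two dimensions," *Ann. Phys.*, vol. 97, 1976.

[10] N. Boussaïd and A. Comech, "Virtual levels and virtual states of linear operators in Banach spaces. Applications to Schrödinger operators," arXiv:2101.11979.

[11] A. Comech and H. Pekmez, "Virtual levels, virtual states, and the limiting absorption principle for higher order differential operators in 1D," arXiv:2412.20712.

[12] T. Kato, "Wave operators and similarity for some non-selfadjoint operators," *Math. Ann.*, vol. 162, 1966.

[13] E. Mitidieri and S. I. Pohozaev, "A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities," *Proc. Steklov Inst. Math.*, vol. 234, 2001.

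[14] B. Gustafsson, H.-O. Kreiss, and A. Sundström, "Stability theory of difference approximations for mixed initial boundary value problems. II," *Math. Comp.*, vol. 26, 1972.

[15] J. F. Kaiser and R. W. Hamming, "Sharpening the response of a symmetric nonrecursive filter by multiple use of the same filter," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 25, 1977.
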